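# The sweep complexity of operator splitting for the hypergraph $p$-Laplacian with applications to missing data recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator splitting treats the hypergraph $p$-Laplacian by proximal steps on one hyperedge at a time. We determine how many steps are needed on the $\varepsilon$-ball hypergraph of $n$ random points. For a density on a domain in $\mathbb R^d$, finitely many labels and $p>d\ge3$, the cyclic scheme with its best step sizes needs $\Theta(\varepsilon^{-2d})$ steps to reach a fixed accuracy. We propose an order, graded towards the labels, that needs $\Theta(\varepsilon^{-d-2})$ steps, and we prove that no order is faster. For hyperedges of polylogarithmic size, this lowers the count from $n^2$ to $n^{1+2/d}$, up to logarithms. The bounds come with necessary and sufficient conditions for convergence to the $p$-heat flow. The step size need not tend to zero: if the hyperedges are large enough, a single sweep with any step size $\tau$ computes the flow at time $\tau$. This holds for every distribution on every complete separable metric space. For compactly supported distributions on $\mathbb R^d$, the exact distribution-free condition is $\liminf n\varepsilon^{d+2p}>0$.

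## 1 Introduction

Let $x_1,\dots,x_n$ be independent samples from a Borel probability measure $\mu$ on a complete separable metric space $X$, whose distance we write as $|x-x'|$. Let $L\subset X$ be a finite, possibly empty, set with labels $y:L\to\mathbb R$, and put $V=L\cup\{x_1,\dots,x_n\}$. Each sample $x$ is the centre of a hyperedge $e_x=V\cap B(x,\varepsilon)$, where $B$ denotes a closed ball. The hypergraph $p$-Laplacian problem is

$$
\min_{u=y\text{ on }L}\ \sum_{i=1}^nJ_{x_i}(u),\qquad 
J_x(u)=\max_{a\ne b\in e_x}\frac1{\varepsilon^{p}}\,\eta\Big(\frac{|a-b|}{\varepsilon}\Big)|u(a)-u(b)|^p, \tag{1}
$$

with $\max\emptyset=0$. Here $1<p<\infty$, and $\eta:(0,2]\to[0,\infty)$ is nonincreasing and normalized by $\sup_t t^p\eta(t)=1$. A constant $\eta$ gives the functional of Hein et al. [1]. The choice $\eta(t)=t^{-p}$ gives the $p$-th power of the Lipschitz constant on $e_x$. Gaussian weights are also allowed.

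Shi, Liu and Burger [2] proposed to solve (1) by the Gauss–Seidel splitting

$$
u^k=\operatorname*{argmin}_{u=y\text{ on }L}\ J_{c_k}(u)+\frac1{2\tau}\sum_{i=1}^n|u(x_i)-u^{k-1}(x_i)|^2, \tag{2}
$$

where the centres $c_k$ run cyclically through the samples. We call $n$ steps a *sweep*. They approximate each step by one ADMM iteration and obtain good inpainting results after ten sweeps.

For fixed $n$ and constant $\tau$, the iterates cannot converge in general, because a limit would minimize every $J_{x_i}$ separately. The same obstruction applies to the ADMM version, and we do not use the fixed-$n$ convergence theorem stated in [2]. We ask instead how large $\tau$ may be, and how many sweeps are needed, as $n$ grows.

The existing theory does not answer these questions. For a fixed functional, product formulas give convergence to the gradient flow as $\tau\to0$ [3, 4]. The bounds of Bertsekas [5] depend on the size of the subgradients; see [6] for recent last-iterate results. Even with subgradients of the typical size $\varepsilon^{-1}$, the bounds of [5] require $\tau\ll\varepsilon^2/n$ in cyclic order and $\tau\ll\varepsilon^2$ in random order. Continuum limits are known for exact minimizers of (1) with constant weights [7], and for evolutions driven by the whole discrete functional [8, 9]. Mixing times of local averaging and of asynchronous $\ell^p$ relaxation on graphs are studied in [10, 11].

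We find exactly when the splitting converges to the $p$-heat flow of $\mu$, with one sweep corresponding to time $\tau$. In the table, *regular* refers to a density bounded above and below on a Lipschitz domain in $\mathbb R^d$, $d\ge2$, with $n\varepsilon^d\gg\log n$.

| Data | Order | Convergence for all initial values holds if and only if |
|---|---|---|
| regular, no labels | cyclic | $\tau=o(n\varepsilon^{d+2})$ |
| regular, labels, $p>d\ge3$ | cyclic | $\tau=o(n\varepsilon^{2d})$ |
| regular, labels, $p>d=2$ | cyclic | $\tau=o(n\varepsilon^{4}/\log(1/\varepsilon))$ |
| regular, labels, $p>d$ | graded | $\tau=o(n\varepsilon^{d+2})$ |
| all compactly supported $\mu$ on $\mathbb R^d$, $\tau$ fixed | cyclic | $\liminf n\varepsilon^{d+2p}>0$ |

In particular, a constant step size is harmless when the hyperedges are large. The second and third rows show that the cyclic scheme can lose the labels even when the minimizer of (1) retains them. The graded order, introduced here, removes this bottleneck. Its step count is optimal up to a constant among all orders and all step sizes (Theorem 7).

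The graded order is a form of importance sampling. It was suggested by the singular weights of Calder and Slepčev [12], but it changes the visiting frequencies and leaves the functional unchanged. Our proofs also use a comparison argument in the manner of Kobayashi [13], and an extension operator modelled on the ball-supremum construction of Ambrosio, Di Marino and Gigli [14].

Section 2 describes the algorithm and the limit evolution. Section 3 proves the statements in the table. Section 4 derives the complexity of missing data recovery, and Section 5 concludes.

## 2 Proposed algorithm

Throughout, $n\to\infty$, and $\varepsilon=\varepsilon_n\to0$ and $\tau=\tau_n$ are deterministic. Let $\mu_n=\frac1n\sum_i\delta_{x_i}$ and $\lambda=\tau/n$. We write $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the inner product and norm of $L^2(\mu_n)$, and omit the index for $L^2(\mu)$. Thus $\mathbb E\|f\|_n^2=\|f\|^2$ for deterministic $f$. The oscillation $\operatorname{osc}$ of a function is its supremum minus its infimum. Constants $c,C>0$ do not depend on $n$.

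An *initial guess* is a bounded Borel function $u^0:X\to\mathbb R$ with $u^0=y$ on $L$. The data are *regular* if the following conditions hold:

- $X=\mathbb R^d$ with $d\ge2$, and $\mu=\rho\,dx$ on a bounded connected Lipschitz domain $\Omega$, where $\rho,1/\rho\in L^\infty(\Omega)$;
- $n\varepsilon^d/\log n\to\infty$;
- $L\subset\Omega$, and $p>d$ if $L\neq\emptyset$.

For regular data we put

$$
\kappa=\frac{\lambda}{\varepsilon^{d+2}},\qquad \mathcal R_\varepsilon=\int_\varepsilon^1s^{1-d}\,ds,
$$

and, if $L\neq\emptyset$,

$$
\omega(x)=(\operatorname{dist}(x,L)+\varepsilon)^{1-d},\qquad Z_n=\int\omega\,d\mu_n .
$$

Note that $\omega\ge c$ on $\Omega$, $\int\omega\,d\mu\le C$ and $\int\omega^2d\mu\le C\mathcal R_\varepsilon$.

### 2.1 Operator splitting in cyclic and graded order

> **Algorithm 1.** Start from $u^0|_V$. For $k=1,2,\dots$:
>
> 1. Choose a centre $c_k$ and a factor $\theta_k$.
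>    - *Cyclic order:* $c_k=x_i$ with $i\equiv k \pmod n$, and $\theta_k=1$.
>    - *Graded order* (regular data with labels): draw $c_k=x_i$ with probability $\omega(x_i)/(nZ_n)$, independently given the sample, and put $\theta_k=Z_n/\omega(c_k)$.
> 2. Update
> $$u^k=\operatorname*{argmin}_{u=y\text{ on }L}\ \lambda\theta_kJ_{c_k}(u)+\tfrac12\|u-u^{k-1}\|_n^2. \tag{3}$$

The cyclic order is scheme (2). The graded order visits hyperedges near the labels more often and takes shorter steps there. In both cases

$$
\mathbb E\,\theta_kf(c_k)=\int f\,d\mu\qquad\text{for deterministic }f\ge0. \tag{4}
$$

Let $\Delta_k=u^k-u^{k-1}$, and denote the minimum in (3) by

$$
D_k=\lambda\theta_kJ_{c_k}(u^k)+\tfrac12\|\Delta_k\|_n^2 .
$$

**Proposition 1.** *For any centre and any step size, the map $u^{k-1}\mapsto u^k$ is nonexpansive in $\|\cdot\|_n$. It changes values only on $e_{c_k}$ and keeps them in $[\min u^{k-1},\max u^{k-1}]$. If $z=y$ on $L$, then*

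$$
\tfrac12\|u^k-z\|_n^2+D_k\le\tfrac12\|u^{k-1}-z\|_n^2+\lambda\theta_kJ_{c_k}(z). \tag{5}
$$

*If $e_{c_k}\cap L=\emptyset$, then*

$$
\langle\Delta_k,1\rangle_n=0,\qquad \tfrac12\|u^{k-1}\|_n^2-\tfrac12\|u^k\|_n^2=p\lambda\theta_kJ_{c_k}(u^k)+\tfrac12\|\Delta_k\|_n^2. \tag{6}
$$

*Proof.* Proximal maps are nonexpansive, and $J_{c_k}$ depends only on the values on $e_{c_k}$. Truncation to the stated interval increases neither term in (3). Inequality (5) expresses the strong convexity of the objective. For (6), differentiate the objective along $u^k+a\mathbf 1_{e_{c_k}}$ and $u^k+au^k\mathbf 1_{e_{c_k}}$ at $a=0$. ∎

### 2.2 The limit evolution

Let $\mathcal A$ be the set of bounded Lipschitz functions on $X$ that equal $y$ on $L$. Put $\operatorname{lip}v(x)=\lim_{r\downarrow0}\operatorname{Lip}(v;B(x,r))$, and define

$$
E(u)=\inf\Big\{\liminf_j\int(\operatorname{lip}v_j)^p\,d\mu:\ v_j\in\mathcal A,\ v_j\to u\text{ in }L^2(\mu)\Big\}. \tag{7}
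$$

This functional is proper, convex and lower semicontinuous. For $L=\emptyset$ it is the Cheeger energy [15, 16]. For regular data it equals $\int_\Omega|\nabla u|^p\rho\,dx$ on the functions in $W^{1,p}(\Omega)\cap L^2$ that equal $y$ on $L$, and it is infinite otherwise. This follows from the density of smooth functions and Morrey's inequality.

Every initial guess is an $L^2(\mu)$-limit of elements of $\mathcal A$ with the same bound. By [17, Chapters III and IV], the *$p$-heat flow*

$$
u'(t)+\partial E(u(t))\ni0,\qquad u(0)=u^0,
$$

is well defined, is nonexpansive, and is the limit of the backward Euler scheme. Moreover, $E(u(t))$ is continuous and nonincreasing for $t>0$, and for every $z\in L^2(\mu)$,

$$
tE(u(t))+\tfrac12\|u(t)-z\|^2\le tE(z)+\tfrac12\|u^0-z\|^2. \tag{8}
$$

By truncation, $u(t)$ has a representative that is again an initial guess with the same bound. For regular data with labels, $E$ has a unique minimizer $u^*$, and $u(t)\to u^*$ in $L^2$ by (8) and Rellich's theorem.

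We call the scheme *consistent* if

$$
\lim_{n\to\infty}\mathbb E\,\|u^{\lfloor t/\lambda\rfloor}-u(t)\|_n^2=0\qquad\text{for every }t\ge0. \tag{9}
$$

Dividing $u^0$ and $y$ by a constant only rescales $t$ and $\tau$ by a constant factor. When proving consistency, we therefore assume $|u^0|\le1$.

**Remark 1.** The following heuristic explains the thresholds, but is not used in the proofs. A step can flatten a hyperedge at a quadratic cost, so the scheme behaves as if the energy density were $\min\{|\nabla u|^p,|\nabla u|^2/\kappa\}$. A spike at a label then costs about $1/(\kappa\mathcal R_\varepsilon)$. The graded order multiplies the quadratic term by $\omega$, which raises this cost to about $1/\kappa$.

## 3 Convergence analysis

For $0\le s<t$, let $I=\{k:s<k\lambda\le t\}$. We write

$$
\mathbb A[f_k]=\frac1{|I|}\sum_{k\in I}\mathbb Ef_k,\qquad \psi_{n,z}(t)=\tfrac12\mathbb E\|u^{\lfloor t/\lambda\rfloor}-z\|_n^2 .
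$$

Define the averaged iterate $U_n\in L^\infty(\mu)$ by $\langle\varphi,U_n\rangle=\mathbb A[\langle\varphi,u^k\rangle_n]$ for $\varphi\in L^2(\mu)$.

The normalization of $\eta$ gives $J_x(z)\le\operatorname{Lip}(z;B(x,\varepsilon))^p$. By (4) and (5), every $z\in\mathcal A$ satisfies

$$
\psi_{n,z}(t)-\psi_{n,z}(s)+\mathbb E\sum_{k\in I}D_k\le\lambda|I|\int\operatorname{Lip}(z;B(x,\varepsilon))^p\,d\mu(x). \tag{10}
$$

In particular, $\mathbb E\sum_{k\le t/\lambda}D_k\le C(1+t)$. The map $z\mapsto(2\psi_{n,z}(t))^{1/2}$ is $1$-Lipschitz on $L^2(\mu)$. If $\lambda\to0$, it follows from (7) that

$$
\limsup_n\Big(\psi_{n,z}(t)-\psi_{n,z}(s)+\mathbb E\sum_{k\in I}D_k\Big)\le(t-s)E(z),\qquad z\in L^2(\mu). \tag{11}
$$

Consistency reduces to a matching lower bound.

**Lemma 2.** *Let $\lambda\to0$ and $T>0$. Suppose that for every initial guess with $|u^0|\le 1$, all $0\le s<t<T$, and every subsequence along which $U_n\rightharpoonup U$ in $L^2(\mu)$,*

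$$
E(U)\le\Lambda:=\liminf_n\mathbb A[D_k/\lambda]. \tag{12}
$$

*Then (9) holds for $t\le T$.*

*Proof.* By nonexpansiveness we may assume $u^0\in\mathcal A$. Put $E_0=E(u^0)$. For $z\in\mathcal A$, the function $\psi_{n,z}(t)-\operatorname{Lip}(z)^p\lambda\lfloor t/\lambda\rfloor$ is nonincreasing by (10). By Helly's theorem and separability, every subsequence has a further subsequence along which $\psi_{n,z}\to\psi_z$ pointwise, for all $z$ in the closure of $\mathcal A$. It suffices to show that $\psi_{u(t)}(t)=0$.

Let $z_0=u^0,z_1,z_2,\dots$ be the backward Euler iterates of $E$ with step $\sigma$, and write $\psi_j=\psi_{z_j}$. Since $(z_{j-1}-z_j)/\sigma\in\partial E(z_j)$, inequalities (11) and (12) give, for $t<T$,

$$
\begin{aligned}
\psi_j(t)-\psi_j(s)&\le(t-s)\big(E(z_j)-E(U)\big)\\
&\le-\frac{t-s}\sigma\langle z_{j-1}-z_j,U-z_j\rangle\le\frac1\sigma\int_s^t(\psi_{j-1}-\psi_j).
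\end{aligned}
$$

The last step follows by expanding the squares. The inequality between the outer terms extends to $t=T$ by (11). Also $\psi_0(t)\le tE_0$ by (11), and $\psi_j(0)\le j\sigma E_0$ because $\sum_i\|z_i-z_{i-1}\|^2\le2\sigma E_0$.

For $b>0$, the functions

$$
q_j(t)=E_0\Big(b+\frac{(t-j\sigma)^2+t\sigma}{b}\Big)
$$

solve $q_j'=(q_{j-1}-q_j)/\sigma$ and dominate these boundary values. We claim that $\psi_j\le q_j$. By induction, $f=\psi_j-q_j$ satisfies $f(0)\le0$ and $f(t)-f(s)\le-\sigma^{-1}\int_s^tf$. If $f(t)>0$, we get a contradiction by letting $s$ approach the supremum of $\{s\le t:f(s)\le0\}$ within that set.

Now take $\sigma=t/j$ and $b=t/\sqrt j$. Then $\psi_{z_j}(t)\le2E_0t/\sqrt j$, and $z_j\to u(t)$ as $j\to\infty$. ∎

When proving (12), we pass to a subsequence that attains the lower limit. We also fix $\vartheta\in(0,1]$ and $\delta\in(0,1/10)$, and put

$$
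r=\vartheta\varepsilon,\qquad h=\delta r,\qquad \alpha=(2\vartheta)^p\eta(2\vartheta).
$$

The number $\alpha\in(0,1]$ can be taken arbitrarily close to $1$. Since $\eta$ is nonincreasing,

$$
J_x(w)\ge\alpha\Big(\frac{\operatorname{osc}_{V\cap B(x,r)}w}{2r}\Big)^p. \tag{13}
$$

### 3.1 Regular data

We first bound the speed at which the labels can change the mean.

**Lemma 3.** *Let the data be regular with $L\ne\emptyset$, and let $\zeta>0$. There is $c>0$ such that, for large $n$,*

$$
\mathbb E|\langle u^K-u^0,1\rangle_n|\le\zeta\sup|u^0|
$$

*in each of the following cases:*

*(a) the centres are arbitrary samples and $K\le c\,\varepsilon^{-d-2}$;*

*(b) the order is cyclic and $K\le c\,\mathcal R_\varepsilon\varepsilon^{-d-2}$.*

*The step sizes, and the centres in (a), may be random and may depend on the sample.*

*Proof.* Since the step sizes are arbitrary, we may scale so that $\sup|u^0|=1$. Let $\varphi:X\to[0,1]$ vanish within distance $2\varepsilon$ of $L$. Then $\varphi$ vanishes on every hyperedge that contains a label. Let $\phi_k$ and $o_k$ be the maximum and the oscillation of $\varphi$ on $e_{c_k}$. With sums over $k\le K$, put

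$$
S=\sum o_k^2\,\mu_n(e_{c_k}),\qquad P=\sum\phi_k^2\|\Delta_k\|_n^2,\qquad Y=\sum\phi_ko_k\|\Delta_k\|_{L^1(\mu_n)} .
$$

The Cauchy–Schwarz inequality gives $Y^2\le SP$. On $e_{c_k}$ we have $|\varphi^2-\phi_k^2|\le2\phi_ko_k$. The two identities in (6) therefore give

$$
|\langle u^K-u^0,\varphi^2\rangle_n|\le2Y,\qquad -1\le\langle(u^K)^2-(u^0)^2,\varphi^2\rangle_n\le-P+4Y .
$$

Hence $Y^2\le S(1+4Y)$, so $Y\le\sqrt S+4S$. It follows that

$$
\mathbb E|\langle u^K-u^0,1\rangle_n|\le2\int(1-\varphi^2)\,d\mu+2\sqrt{\mathbb ES}+8\,\mathbb ES .
$$

For (a), take a fixed Lipschitz function $\varphi$ that makes the first term at most $\zeta/2$. Chernoff's bound gives $\mathbb E\max_i\mu_n(e_{x_i})\le C\varepsilon^d$, so $\mathbb ES\le CK\varepsilon^{d+2}$.

For (b), take $\varphi=f(\operatorname{dist}(\cdot,L))$, where $f$ is continuous, equals $0$ on $[0,2\varepsilon]$ and $1$ on $[1,\infty)$, and has derivative proportional to $s^{1-d}$ in between. Then $\varphi\to1$ off $L$, and $o_k\le C\varepsilon\,\omega(c_k)/\mathcal R_\varepsilon$. Since $\mathbb E[\mu_n(e_{x_i})\mid x_i]\le C\varepsilon^d$, we obtain $\mathbb ES\le CK\varepsilon^{d+2}/\mathcal R_\varepsilon$. ∎

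**Theorem 4.** *Let the data be regular.*

*(i) If $L=\emptyset$ and $u^0$ is not $\mu$-a.e. constant, the cyclic scheme is consistent if and only if $\kappa\to0$.*

*(ii) If $L\ne\emptyset$, the cyclic scheme is consistent for all $y$ and $u^0$ if and only if $\kappa\mathcal R_\varepsilon\to0$.*

*(iii) If $L\ne\emptyset$, the graded scheme is consistent for all $y$ and $u^0$ if and only if $\kappa\to0$.*

In cyclic order, the iterate depends on the centres that will be visited next. The proof therefore uses the randomness of the order only to estimate visiting times.

*Proof of sufficiency.* In all three cases $\kappa\to0$. We verify (12).

**Step 1: local slopes.** Fix an open set $\Omega'$ with $L\subset\Omega'\Subset\Omega$. Tile $\mathbb R^d$ by cubes of diameter $h$, and call those contained in $\Omega$ *cells*. Step $k$ *visits* the cell $Q$ if $c_k\in Q$. We write $k\sim Q$ if $\operatorname{dist}(c_k,Q)\le2\varepsilon$. For each $k$ there are at most $C$ such cells.

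Let $\mathcal G$ be the event that:

- $\mu_n(Q)\ge\mu(Q)/2$ for every cell;
- in the graded case, $Z_n\le\int\omega\,d\mu+1$;
- every cell is visited at some step in $(t/\lambda,(t+1)/\lambda]$.

Then $\mathbb P(\mathcal G)\to1$. Indeed, the first two conditions hold with high probability by Chernoff's and Chebyshev's inequalities. The additional probability that the third fails is at most $C\varepsilon^{-d}\exp(-c\varepsilon^d\min\{n,1/\lambda\})$. On $\mathcal G$ we have $\theta_k\le C$, and in the graded case $\theta_k\le C/\omega(c_k)$.

On $\mathcal G$, let $\bar u^k$ equal the $\mu_n$-average of $u^k$ on each cell, redefined to equal $y$ on $L$. Off $\mathcal G$, put $\bar u^k=0$. For a cell $Q$ that meets $\Omega'$, let

$$
G_Q^k=\frac1{2r}\operatorname{osc}_{Q+B(0,r')}\bar u^k,\qquad r'=r-2h .
$$

We regard $G^k$ as a piecewise constant function on $\Omega'$. Put

$$
g_k=(J_{c_k}(u^k)/\alpha)^{1/p},\qquad a_k=\|\Delta_k\|_n/\sqrt\lambda,
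$$

so that $D_k/\lambda=\alpha\theta_kg_k^p+a_k^2/2$. Then

$$
G_Q^k\le g_k\ \text{ if }c_k\in Q,\qquad |G_Q^k-G_Q^{k-1}|\le C\sqrt\kappa\,a_k\mathbf 1_{k\sim Q}. \tag{14}
$$

The first inequality follows from (13). The second holds because a cell average changes by at most $C\varepsilon^{-d/2}\|\Delta_k\|_n$.

**Step 2: bounded slopes.** Fix $H,M\ge1$. Split $I$ into blocks of $m=\lceil M\varepsilon^{-d}\rceil$ consecutive steps. For large $n$ we have $m\le n$, and $m=o(|I|)$, so the incomplete last block is negligible.

For a block $I'$, put $Y_Q=\sum_{k\in I'}\theta_k\mathbf 1_{c_k\in Q}$. Compare $(G_Q^k\wedge H)^p$ with its minimum over the block. By (14),

$$
\mu(Q)\sum_{k\in I'}(G_Q^k\wedge H)^p\le\sum_{k\in I',\,c_k\in Q}\theta_kg_k^p+H^p|Y_Q-m\mu(Q)|\mathbf 1_{\mathcal G}+CH^{p-1}M\sqrt\kappa\sum_{k\in I',\,k\sim Q}a_k .
$$

We have $\mathbb E|Y_Q-m\mu(Q)|\mathbf 1_{\mathcal G}\le C\sqrt{m\mu(Q)}$. In cyclic order this holds because $Y_Q$ is binomial. In graded order, condition on a sample with $Z_n\le C$. Then $Y_Q$ has mean $m\mu_n(Q)$ and variance at most $Cm\mu_n(Q)$, while $m\,\mathbb E|\mu_n(Q)-\mu(Q)|\le\sqrt{m\mu(Q)}$.

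Sum over cells and blocks, take expectations, and divide by $|I|$. Since $\mathbb A[a_k]\le C$, the two error terms contribute at most $CH^p/\sqrt M+CH^{p-1}M\sqrt\kappa$. Letting $n\to\infty$ and then $M\to\infty$ gives

$$
\limsup_n\ \mathbb A\Big[\int_{\Omega'}(G^k\wedge H)^p\,d\mu\Big]\le\Lambda/\alpha . \tag{15}
$$

**Step 3: large slopes.** Let $\ell_Q(k)$ be $k$ minus the last step before $k$ that visits $Q$, or $k$ if there is no such step. Put

$$
W_k=\frac{\varepsilon^d}{\theta_k}\sum_{Q:\,k\sim Q}\ell_Q(k).
$$

Condition on $c_k$. In graded order, condition also on a sample that satisfies the first two conditions of $\mathcal G$. The preceding centres are then independent, and each lies in a given cell $Q$ with $k\sim Q$ with probability at least $c\varepsilon^d/\theta_k$. In cyclic order this is true for up to $n-1$ preceding centres, which is enough because $\ell_Q(k)\le n$ on $\mathcal G$. The moments of the geometric distribution and (4) now give

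$$
\mathbb E[\mathbf 1_{\mathcal G}\,\theta_kf(c_k)W_k^q]\le C_q\int f\,d\mu\qquad(f\ge0,\ q\ge1). \tag{16}
$$

Work on $\mathcal G$. For $j\in I$, let $j^+\le(t+1)/\lambda$ be the first visit of $Q$ at or after step $j$. By (14), for every $H\ge0$,

$$
(G_Q^j-H)_+\le(g_{j^+}-H)_++C\sqrt\kappa\sum_{j<k\le j^+,\ k\sim Q}a_k .
$$

A given $k$ satisfies $j\le k\le j^+$ for at most $\ell_Q(k)$ values of $j$. Let $\phi\ge0$, and put $\phi^*(x)=\sup_{B(x,3\varepsilon)}\phi$. Summing over $j$ and $Q$ yields

$$
\int_{\Omega'}\phi\,\mathbb A[(G^k-H)_+]\,dx\le C\lambda\sum_{k\le(t+1)/\lambda}\mathbb E\Big[\mathbf 1_{\mathcal G}\big((g_k-H)_++\sqrt\kappa\,a_k\big)\theta_kW_k\,\phi^*(c_k)\Big]. \tag{17}
$$

By (10), $\lambda\sum\mathbb E(\theta_kg_k^p+a_k^2)\le C$ over this range of $k$. Take $\phi=1$ and let $p'=p/(p-1)$. Apply Hölder's inequality to $g_k\cdot\mathbf 1_{g_k>H}\cdot W_k$, with weight $\theta_k$ and exponents $p,2p',2p'$. Apply the Cauchy–Schwarz inequality to the term with $a_k$. By (16) and Markov's inequality, the right-hand side of (17) is at most

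$$
CH^{-(p-1)/2}+C\sqrt\kappa .
$$

Now let $H$ tend to infinity sufficiently slowly with $n$. By (15) and Jensen's inequality,

$$
\mathbb A[G^k]=A_n+B_n,\qquad \limsup_n\int_{\Omega'}A_n^p\,d\mu\le\Lambda/\alpha,\qquad \|B_n\|_{L^1(\Omega')}\to0 .
$$

**Step 4: the gradient of the limit.** Put $v_n=\mathbb A[\bar u^k]$. Since $\sum_Q\mathbb E|\mu_n(Q)-\mu(Q)|\le C(n\varepsilon^d)^{-1/2}$, testing against $C_c(\Omega')$ shows that $v_n\rightharpoonup U$ on $\Omega'$. For every unit vector $e$,

$$
|v_n(x+r'e)-v_n(x-r'e)|\le2r\,\mathbb A[G^k](x).
$$

Let $A$ be a weak limit point of $A_n$ in $L^p$. Passing to the limit in distributions gives $|\partial_eU|\le A/(1-2\delta)$. Hence

$$
\alpha(1-2\delta)^p\int_{\Omega'}|\nabla U|^p\,d\mu\le\Lambda .
$$

Letting $\delta\to0$, $\alpha\to1$ and $\Omega'\uparrow\Omega$, we obtain $\int_\Omega|\nabla U|^pd\mu\le\Lambda$.

**Step 5: the labels.** Let $z\in L$, and let $R$ be so small that $B(z,3R)\subset\Omega'$ and $z$ is the nearest label throughout this ball. Cut a ray from $z$ into segments of length $r'/2$. Each segment lies in the $r'$-ball around any point of the next segment. Therefore

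$$
|v_n(z+\xi e)-v_n(z)|\le C\int_{r'/2}^{2R}\mathbb A[G^k](z+\xi'e)\,d\xi',\qquad 0\le\xi\le R .
$$

Average over the directions $e$. Then use (17) with $H=0$ and $\phi=\omega\mathbf 1_{B(z,2R)}$, for which $\phi^*\le C\omega\mathbf 1_{B(z,3R)}$. Hölder's inequality and (16) give

$$
\begin{aligned}
\frac1{|B(z,R)|}\int_{B(z,R)}|v_n-v_n(z)|\,dx&\le C\int\phi\,\mathbb A[G^k]\,dx\\
&\le C\Big(\int_{B(z,3R)}\omega^{p'}d\mu\Big)^{1/p'}+C\Big(\kappa\int\omega^{\iota}\,d\mu\Big)^{1/2}.
\end{aligned}
$$

Here $\iota=2$ in cyclic order. In graded order $\iota=1$, because $\theta_k\le C/\omega(c_k)$. The constants do not depend on $R$.

The first term is at most $CR^{1-d/p}$. The second is at most $C\sqrt{\kappa\mathcal R_\varepsilon}$ in case (ii) and $C\sqrt\kappa$ in case (iii), so it tends to zero. Also $v_n(z)=\mathbb P(\mathcal G)y(z)\to y(z)$. Since $p>d$, the function $U$ is continuous. Letting $n\to\infty$ and then $R\to0$ gives $U(z)=y(z)$. This proves (12), and Lemma 2 applies. ∎

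*Proof of necessity.* (i) Suppose that the scheme is consistent and that $\kappa\ge c$ along a subsequence. We show that the flow is stationary. We may assume $\lambda\to0$, since boundedly many steps change $u^0$ only on a set of vanishing mass. For $0<s<t$, put

$$
A=\lambda\,\mathbb E\sum_{k\in I}J_{c_k}(u^k),\qquad P=\tfrac12\mathbb E\sum_{k\in I}\|\Delta_k\|_n^2 .
$$

Inequality (11) with $z=u(s)$ gives $A+P\le(t-s)E(u(s))+o(1)$. By (6), consistency and the $p$-homogeneity of $E$,

$$
pA+P\to\tfrac12\|u(s)\|^2-\tfrac12\|u(t)\|^2=p\int_s^tE(u)\ge p(t-s)E(u(t)).
$$

Subtracting, we obtain

$$
(p-1)P\le p(t-s)\big(E(u(s))-E(u(t))\big)+o(1).
$$

Let $\varphi$ be Lipschitz. Since $\Delta_k$ has mean zero, $|\langle\Delta_k,\varphi\rangle_n|\le C\varepsilon\,\mu_n(e_{c_k})^{1/2}\|\Delta_k\|_n$. Sum over $I$, apply the Cauchy–Schwarz inequality, and use $\kappa\ge c$. In the limit,

$$
|\langle u(t)-u(s),\varphi\rangle|\le C(t-s)\big(E(u(s))-E(u(t))\big)^{1/2}.
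$$

Thus $\langle u(t),\varphi\rangle$ has derivative zero. The flow is stationary, so $u^0$ minimizes $E$ and is constant. This is a contradiction.

(ii), (iii) Take $y\equiv a>0$ and $u^0=a\mathbf 1_L$. Suppose the stated condition fails. By Lemma 3 with $\zeta=1/2$, there is $t>0$, independent of $a$, such that

$$
\mathbb E\langle u^{\lfloor t/\lambda\rfloor},1\rangle_n\le a/2
$$

along a subsequence. The flow equals $a\,u_1(a^{p-2}t)$, where $u_1$ is the flow for $a=1$. Since $p>d\ge2$ and $u_1$ tends to $1$ for large times, its mean exceeds $a/2$ when $a$ is large. Hence the scheme is not consistent for this $a$. ∎

### 3.2 Arbitrary distributions

We now drop all regularity assumptions. The next theorem says that one sweep with an arbitrary step size $\tau$ computes $u(\tau)$.

**Theorem 5.** *Let $X$, $\mu$ and $L$ be arbitrary, and fix $\tau>0$. Suppose that for every $\delta>0$ there are deterministic families $\mathcal Q_n$ of disjoint Borel sets of diameter at most $\delta\varepsilon$ such that*

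$$
|\mathcal Q_n|=O(n\varepsilon^{2p}),\qquad \mu\big(X\setminus\textstyle\bigcup\mathcal Q_n\big)=O(\varepsilon^p). \tag{18}
$$

*Then the cyclic scheme is consistent.*

By tightness, every $\mu$ satisfies (18) if $\varepsilon_n\to0$ slowly enough. Every compactly supported $\mu$ on $\mathbb R^d$ satisfies it if $\liminf n\varepsilon^{d+2p}>0$.

*Proof.* It suffices to prove (9) for $t\le\tau$. Indeed, by nonexpansiveness we can then replace $u^n$ by the deterministic initial guess $u(\tau)$ and repeat. We verify (12) for $t<\tau$, using cells $Q\in\mathcal Q_n$ of diameter at most $h$.

**Step 1: good cells.** Fix $k\in I$, write $u=u^{k-1}$, and put

$$
\Phi_x=\min_{w=y\text{ on }L}\ J_x(w)+\frac1{2\lambda}\|w-u\|_n^2 .
$$

Let $\nu$ be the empirical measure of $x_k,\dots,x_n$, which are at least $cn$ samples. The function $u$ and the measure $\mu_n$ are determined by $x_1,\dots,x_{k-1}$ and $\nu$. Given these, $x_k$ has law $\nu$. Hence

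$$
\mathbb ED_k/\lambda=\mathbb E\int\Phi_x\,d\nu(x).
$$

Call a cell *good* if $\min\{\mu_n(Q),\nu(Q)\}\ge(1-\delta)\mu(Q)>0$, and let $X_g$ be the union of the good cells. For a good cell, let $\bar u_Q$ be the $\mu_n$-average of $u$ on $Q$, and define its *margin*

$$
\beta_Q=\frac{p\lambda}{r^p\mu_n(Q)} .
$$

Let $\beta=\beta_Q\wedge1$ on each good cell and $\beta=1$ off $X_g$. By Chebyshev's inequality, a cell of positive measure fails to be good with probability at most $C/(n\mu(Q))$. Therefore (18) gives

$$
\mathbb E\int\beta\,d\mu\le C|\mathcal Q_n|\big(\lambda r^{-p}+n^{-1}\big)+C\varepsilon^p\le C\varepsilon^p. \tag{19}
$$

**Step 2: a lower bound for one step.** A *site* is a good cell, located at a fixed point of that cell, or a label $z$, with $\bar u_z=y(z)$ and $\beta_z=0$. With $S$ ranging over the sites within distance $\xi$ of $x$, define

$$
M_\xi^+(x)=\max\big(\{-1\}\cup\{\bar u_S-\beta_S\}\big),\qquad M_\xi^-(x)=\min\big(\{1\}\cup\{\bar u_S+\beta_S\}\big).
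$$

These functions take values in $[-1,1]$. Put $F=(M^+_{r-2h}-M^-_{r-2h})_+$. We claim that

$$
\Phi_{x'}\ge\alpha\big(F(x)/2r\big)^p\qquad\text{if }|x-x'|\le h. \tag{20}
$$

Suppose $F(x)>0$. Then $F(x)=\bar u_S-\beta_S-\bar u_{S'}-\beta_{S'}$ for two distinct sites, both contained in $B(x',r)$. For a competitor $w$, let $t_S=|\bar w_S-\bar u_S|$, which is zero for a label. Then

$$
\operatorname{osc}_{V\cap B(x',r)}w\ge F(x)+(\beta_S-t_S)+(\beta_{S'}-t_{S'}).
$$

The convex function $\xi\mapsto(\xi/2r)^p$ lies above its tangent at $F(x)$, whose slope $b$ is at most $pr^{-p}$. By Jensen's inequality, each cell $Q$ among $S,S'$ contributes at least $\mu_n(Q)t_Q^2$ to $\|w-u\|_n^2$. Moreover,

$$
b(\beta_Q-t_Q)+\frac{\mu_n(Q)t_Q^2}{2\lambda}\ge b\Big(\beta_Q-\frac{b\lambda}{2\mu_n(Q)}\Big)\ge0 .
$$

Together with (13) and $\alpha\le1$, this proves (20). For $g=\mathbf 1_{X_g}F/(2(r-5h))$ it follows that

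$$
\alpha(1-\delta)(1-5\delta)^p\int g^p\,d\mu\le\int\Phi_x\,d\nu(x). \tag{21}
$$

**Step 3: a Lipschitz extension.** Define

$$
v(x)=\frac1{2(r-5h)}\int_{2h}^{r-3h}\big(M_\xi^+(x)+M_\xi^-(x)\big)\,d\xi .
$$

We have $M_\xi^+(x')\le M^+_{\xi+|x-x'|}(x)$, and the reverse inequality holds for $M^-$. Shifting the interval of integration shows that $v$ is $C/r$-Lipschitz and that

$$
\operatorname{lip}v\le\frac{(M^+_{r-2h}-M^+_h)+(M^-_h-M^-_{r-2h})}{2(r-5h)} .
$$

If a site $S$ is within distance $h$ of $x$, the definitions give

$$
M_h^-(x)-M_h^+(x)\le2\beta_S,\qquad |v(x)-\bar u_S|\le F(x)+\beta_S .
$$

Thus the error at a point of $X_g$ involves only the margin of its own cell, however small the masses of the neighbouring cells are.

To restore the labels, put

$$
\tilde v=v+\sum_{z\in L}\chi_z\,(y(z)-v),\qquad \chi_z(x)=\min\{1,(2-2|x-z|/h)_+\}.
$$

For large $n$ the functions $\chi_z$ have disjoint supports, so $\tilde v\in\mathcal A$ and $|\tilde v|\le1$. Let $N_h=\{0<\operatorname{dist}(\cdot,L)\le h\}$. The preceding bounds and the product rule give

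$$
\operatorname{lip}\tilde v\le(1+C\mathbf 1_{N_h})g+C\beta/r,\qquad |\tilde v-\bar u_Q|\le Crg+2\beta\ \text{ on each good }Q. \tag{22}
$$

**Step 4: passage to the limit.** The average $v_n=\mathbb A[\tilde v]$ is a deterministic element of $\mathcal A$. We have $\sum_Q\mathbb E|\mu_n(Q)-\mu(Q)|\le(|\mathcal Q_n|/n)^{1/2}\to0$. Together with (19), (21) and (22), this gives $\langle\varphi,v_n-U_n\rangle\to0$ for every bounded Lipschitz $\varphi$. Hence $v_n\rightharpoonup U$.

By dominated convergence, $\operatorname{lip}v_n\le A_n+B_n$, where

$$
A_n=\mathbb A[g],\qquad B_n=C\mathbf 1_{N_h}A_n+C\,\mathbb A[\beta]/r .
$$

By (19), (21) and $\beta^p\le\beta$, the sequence $B_n$ is bounded in $L^p(\mu)$. It tends to zero in $L^1(\mu)$, because $\mu(N_h)\to0$ and $p>1$. Thus $B_n\rightharpoonup0$ in $L^p(\mu)$.

By Mazur's lemma, convex combinations of the tails of $(v_n,B_n)$ converge strongly to $(U,0)$ in $L^2\times L^p$. Since $\mathcal A$ is convex and $\operatorname{lip}$ is sublinear,

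$$
E(U)\le\limsup_n\int A_n^p\,d\mu\le\frac{\Lambda}{\alpha(1-\delta)(1-5\delta)^p}.
$$

Letting $\delta\to0$ and $\alpha\to1$ proves (12). ∎

On $\mathbb R^d$, the resulting condition cannot be weakened.

**Theorem 6.** *Let $d\ge2$, and fix $\tau>0$. The cyclic scheme is consistent for every compactly supported $\mu$ on $\mathbb R^d$, and all $L$, $y$ and $u^0$, if and only if $\liminf n\varepsilon_n^{d+2p}>0$.*

*Proof.* Sufficiency follows from Theorem 5. Suppose the lower limit is zero, and take $L=\emptyset$. We construct a measure on two interlaced trees. The flow exchanges heat between the trees, but a sweep does not.

**The trees.** Put $\ell_j=3^{-j}$. Write $\xi\in[-\frac12,\frac12]^d$ as $\sum_{j\ge1}\ell_jb_j$ with $b_j\in\{-1,0,1\}^d$. Let $\gamma_\xi$ be the path from $0$ that adds $\ell_jb_j$ during the time interval $[j-1,j]$, called *stage* $j$. It moves one coordinate at a time, in the order $1,\dots,d$, with speed at most $d\ell_j$.

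Let $a=(\frac12,\dots,\frac12)$. For $\xi\in[0,\frac12]^d$, the paths $\gamma^0=\gamma_\xi$ and $\gamma^1=a+\gamma_{\xi-a}$ both tend to $\xi$. Let $T_j^0$ and $T_j^1$ be the unions over $\xi$ of their first $j$ stages. Then

$$
\operatorname{dist}(T_j^0,T_j^1)\ge\ell_j/2. \tag{23}
$$

To see this, take one point in each set. By symmetry, assume that the point of $T_j^0$ lies on a move that is not earlier than the move of the other point. Say that it moves coordinate $l$ in stage $i\le j$. There are two cases.

- The other point also lies on a move of coordinate $l$. Then any different coordinate lies in $\ell_i\mathbb Z$ for the first point and in $\frac12+\ell_i\mathbb Z$ for the second.
- Otherwise, coordinate $l$ is within $\ell_i$ of $3\ell_i\mathbb Z$ for the first point and lies in $\frac12+3\ell_i\mathbb Z$ for the second.

Since powers of $3$ are odd, the gap is at least $\ell_i/2$ in both cases.

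**The measure.** Choose $n_i\to\infty$ with $n_i\varepsilon_{n_i}^{d+2p}\le8^{-i}$, and integers $0=j_0<j_1<j_2<\cdots$ with $20\varepsilon_{n_i}\le\ell_{j_i}<60\varepsilon_{n_i}$ for $i\ge1$. Put

$$
m_j=2^{\,i+j-j_i}\ell_j^p\qquad\text{for }j_i<j\le j_{i+1}.
$$

The sequence $i-j_i$ is nonincreasing, so summing geometric series gives

$$
\sum_j(\ell_j^p/m_j)^{1/(p-1)}<\infty,\qquad M_i:=\sum_{j>j_i}m_j\le2^{i+1}\ell_{j_i}^p\to0 .
$$

Let $\nu_j$ be the law of $\gamma^\iota(s)$, where $\xi\in[0,\frac12]^d$, $\iota\in\{0,1\}$ and $s\in[j-1,j]$ are independent and uniform. Let $\mu$ be the normalization of $\delta_0+\delta_a+\sum_jm_j\nu_j$, and let $u^0$ be the indicator of $\bigcup_jT_j^1$.

**The flow moves.** For a Lipschitz function $v$, integration along the paths and Hölder's inequality give

$$
|v(a)-v(0)|\le2d\sum_j\ell_j\int\operatorname{lip}v\,d\nu_j\le C\Big(\int(\operatorname{lip}v)^p\,d\mu\Big)^{1/p}.
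$$

Since $0$ and $a$ are atoms, $E(u^0)>0$. Inequality (8) with $z=0$ then shows that $u(\tau)\ne u^0$.

**The sweep does not move.** Let $n=n_i$ and $\ell=\ell_{j_i}$. Call a point *deep* if it lies outside $T_{j_i}^0\cup T_{j_i}^1$. The deep points have mass at most $M_i$. After stage $j_i$ both paths stay within $C\ell$ of $\xi$, so the deep points in any $\varepsilon$-ball have mass at most $CM_i\ell^d$.

Let $z$ be the indicator of $\{\operatorname{dist}(\cdot,T_{j_i}^1)<\ell/4\}$. By (23), it equals $u^0$ at all points that are not deep, and it is constant on every hyperedge that contains such a point. A step on such a hyperedge fixes $z$, and hence does not increase $\|u^k-z\|_n$.

A step on a hyperedge that consists of $q$ deep samples does nothing if $q=1$. If $q\ge2$, it increases $\|u^k-z\|_n^2$ by at most $q/n\le2(q-1)/n$. Counting pairs of deep samples within distance $\varepsilon$, we obtain

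$$
\mathbb E\|u^n-z\|_n^2\le M_i+CnM_i^2\ell^d\le M_i+C4^in\varepsilon^{d+2p}\to0 .
$$

Since $\|z-u^0\|^2\le M_i$, the result of one sweep converges to $u^0$ along $n_i$. This contradicts (9) at $t=\tau$. ∎

## 4 Application to missing data recovery

Let the data be regular with $L\ne\emptyset$. The goal is to compute the continuum minimizer $u^*$. For constant weights and continuous $\rho$, and under the bandwidth condition of [7], this is also the limit of the exact solutions of (1).

Fix an initial guess whose mean differs from that of $u^*$, and a tolerance

$$
0<\gamma<\Big|\int(u^0-u^*)\,d\mu\Big| .
$$

Let $K_{\rm cyc}$ be the least $K$ such that $K$ proximal steps in cyclic order achieve $\mathbb E\|u^K-u^*\|_n^2\le\gamma^2$ for some choice of step sizes. Let $K_{\rm opt}$ be the corresponding number when the order is also free. All these choices may vary from step to step, may be random, and may depend on the sample.

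**Theorem 7.** *As $n\to\infty$,*

$$
K_{\rm cyc}=\begin{cases}\Theta(\varepsilon^{-2d}),&d\ge3,\\ \Theta\big(\varepsilon^{-4}\log(1/\varepsilon)\big),&d=2,\end{cases}\qquad\qquad K_{\rm opt}=\Theta(\varepsilon^{-d-2}).
$$

*Algorithm 1, with a single deterministic parameter $\tau=\tau_n$, attains the first bound in cyclic order and the second in graded order.*

*Proof.* Put $T_n=\mathcal R_\varepsilon\varepsilon^{-d-2}$ in the first case and $T_n=\varepsilon^{-d-2}$ in the second. If $K$ steps reach the tolerance, then

$$
\mathbb E|\langle u^K-u^0,1\rangle_n|\ge\Big|\int(u^0-u^*)\,d\mu\Big|-\gamma>0 .
$$

Lemma 3 therefore gives $K\ge cT_n$.

For the upper bound, choose $t$ with $\|u(t)-u^*\|<\gamma$. Let $K_n'$ be the least number of steps with which Algorithm 1 reaches the tolerance, in the relevant order, for some deterministic $\tau$. Suppose that $K_n'/T_n\to\infty$ along a subsequence. Choose $\lambda$ with $\lambda T_n\to0$ and, along this subsequence, $\lambda K_n'\to\infty$. By Theorem 4, the tolerance is reached after $\lfloor t/\lambda\rfloor<K_n'$ steps for large $n$ in the subsequence. This is a contradiction. ∎

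**Remark 2.** Let $N=n\varepsilon^d$ be the scale of the hyperedge size, and let $d\ge3$. The cyclic scheme needs $\Theta(n/N^2)$ sweeps. One sweep is therefore enough if $N\gg\sqrt n$, and it is not enough if $N\ll\sqrt n$. The graded order needs $\Theta(n^{2/d}/N^{1+2/d})$ sweeps, which is smaller by the factor $(n/N)^{1-2/d}$.

**Remark 3.** In the setting of Theorem 5 with $|u^0|\le1$, inequality (8) gives $E(u(\tau))\le\min E+2/\tau$. Thus the large-data limit of a single sweep is within $2/\tau$ of the minimal energy, for every distribution.

**Remark 4.** By nonexpansiveness, the upper bounds persist under inexact solutions of (3), provided the errors in $\|\cdot\|_n$ sum to $o(1)$. For $d\ge3$, the cyclic lower bound needs only three properties: the updates are local, they preserve the mean on unlabelled hyperedges, and the iterates are uniformly bounded. Indeed, a step then meets a label with probability $O(\varepsilon^d)$, and in that event changes the mean by $O(\varepsilon^d)$ in expectation. This bound therefore also applies to the one-step ADMM algorithm of [2] whenever its iterates stay uniformly bounded.

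## 5 Conclusion

We characterized the step sizes for which operator splitting for the hypergraph $p$-Laplacian converges to the $p$-heat flow on random point clouds. With sufficiently large hyperedges, one sweep with any fixed step size computes the flow for every distribution. For missing data recovery, we determined the number of steps that the cyclic scheme needs, and gave a graded order that is optimal up to a constant among all schedules of proximal hyperedge steps.

The dependence of the constants on the tolerance is not quantified. The analysis does not cover $p=1$, self-tuning nearest-neighbour weights, or upper bounds for a single inner ADMM iteration.
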